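# COMPRESSION BELOW REPRESENTATION DIMENSION: A WIDER WINDOW AND SHARP WEIGHT-DECAY BUDGETS FOR GROUP-OPERATION TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ReLU network that fits part of a group table must generalize if all its predictions can be reproduced with few gates. Recent work measures this by *effective gate complexity* (EGC). It bounds the EGC of every group law of order $Q$ by $O(\sqrt Q\log Q)$, and that of near-optimal weight-decay solutions by about $Q^{7/8}$. We lower both exponents for one-hidden-layer networks.

Every finite group law has EGC $O(Q^{3/8}\log^4Q)$. The exponent falls to $1/3$ for solvable groups and to $1/4$ for nilpotent groups, even when every faithful representation has dimension of order $\sqrt Q$. At fixed sampling density, the cheapest interpolant that generalizes poorly has EGC $\Theta(Q/\log Q)$.

For abelian groups at fixed density, we also determine how much compression weight decay enforces. At decay strength $\lambda$, the largest EGC among wide networks with objective gap at most $\Delta$ is $\widetilde\Theta(\Delta/\lambda+Q\sqrt\Delta)$ whenever $\sqrt Q\log^2Q\lesssim\Delta/\lambda\le Q$. At the parameters of the earlier theorem, the exact exponent is $25/32$. With weaker decay, global minimizers have EGC $\widetilde O(\sqrt Q)$.

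## 1 INTRODUCTION

Occam's razor explains generalization when the true rule has a much shorter description than any misleading fit [3]. Group multiplication tables allow this difference to be measured. The paper *Compression Selects Structure* [1] does so with effective gate complexity, the number of ReLU gates needed to reproduce every prediction of a model.

That paper has two main results. The first is a compression window: a group law of order $Q$ needs $O(\sqrt Q\log Q)$ gates, while a misleading fit needs $\Omega(Q/\log Q)$. The second shows that near-optimality under weight decay (WD) limits the budget to $O(Q^{7/8}/\log Q)$ on specified group families.

Each result leaves a question. The square root comes from the dimension of a representation, and some groups have no substantially smaller faithful representation. Does a ReLU network have to pay for that dimension? And what budget does a given objective gap really enforce?

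**Main Contributions.** The answer to the first question is no. An induced representation can be evaluated at a cost proportional to the *square root* of the subgroup index (Theorem 3.2). Every finite group has enough large subgroups to benefit (Theorem 3.3). We also locate the upper edge of the window up to a constant factor (Theorem 3.5).

We answer the second question for abelian groups, one hidden layer and fixed density, with matching bounds (Theorems 4.1 and 4.2). The table omits logarithms, and its third row assumes $\sqrt Q\lesssim\Delta/\lambda\le Q$.

| EGC of | Bound in [1] | This paper |
|---|---|---|
| an arbitrary group law | $Q^{1/2}$ | $Q^{3/8}$ |
| a solvable / nilpotent group law | $Q^{1/2}$ | $Q^{1/3}$ / $Q^{1/4}$ |
| the worst WD solution with gap $\Delta$ | $Q^{7/8}+\sqrt{Q\Delta/\lambda}$ | $\Delta/\lambda+Q\sqrt\Delta$, tight |
| the same, at the parameters of [1, Theorem 4.1] | $Q^{7/8}$ | $Q^{25/32}$, tight |

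**Related Works.** The closest work is [1]. We reuse its three-gate equality identity, quadratic readout, full-table dual certificate and degeneracy argument, and we prove the versions needed here. Representation-based networks for group operations are studied in [7, 14, 17]. Generalization bounds for modular addition appear in [11, 15]; they do not concern exact compression of predictions.

Our equality tables are examples of blocky and spiky matrices [2, 10]. The logarithmic saving in Theorem 3.5 is a sampled analogue of the $O(Q/\log Q)$ bound on blocky rank [2, 20]. Tomar [21] converts ReLU gates into sparse factorizations, and Lemma B.1 goes in the other direction. Reducing set intersection to equality tests by hashing is familiar from communication complexity [5].

Moretó [16] bounds faithful representation dimension at the square-root scale. Nikolov and Pyber [18] relate representation degrees to subgroup indices. Our approximations of trained networks use Maurey's sampling method [19].

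## 2 PROBLEM SETUP

Let $G$ be a group of order $Q\ge2$, let $X=G^2$, and put $\ell=\log(2Q)$. The target is $B_G(a,b)=ab$. The training set $S$ is a uniform $n$-element subset of $X$.

Constants $C$ may change between occurrences and depend only on parameters declared fixed. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell$.

### 2.1 Networks and EGC

A *gate* is a table $h(a,b)=\sigma(u_a+v_b+\beta)$, where $\sigma(t)=\max\{t,0\}$. A network with $m$ gates has logits
$$F(a,b)=\sum_{j=1}^m w_jh_j(a,b),\qquad w_j\in\mathbb R^G.$$
It predicts $\arg\max_cF_c(a,b)$, with a fixed tie rule.

**Definition 2.1 (EGC [1]).** For $B:X\to G$, let $\kappa(B)$ be the least number of gates in a network that predicts $B$ on all of $X$.

An output bias can be simulated by the one extra gate $\sigma(1)$.

### 2.2 The Window and the Objective

Write $\mathrm{err}_{\rm out}(B)$ for the fraction of $X\setminus S$ on which $B\ne B_G$. Call $B$ an *interpolant* if it agrees with $B_G$ on $S$. Let $K_{\rm high}(\varepsilon)$ be the least EGC of an interpolant with $\mathrm{err}_{\rm out}\ge\varepsilon$. Every budget in $[\kappa(B_G),K_{\rm high}(\varepsilon))$ lies in the compression window: it admits the group law and excludes these poor fits.

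For a width-$k$ network with parameters $\theta$ and predictions $B_\theta$, put
$$J(\theta)=\mathcal L_S(F_\theta)+\tfrac\lambda2\|\theta\|_2^2,\qquad\Delta(\theta)=J(\theta)-\min J.$$
Here $\mathcal L_S$ is mean cross-entropy, and the minimum is taken at width $k$. The network may have a penalized output bias or none.

## 3 WHY THE COMPRESSION WINDOW IS WIDER

We first lower the budget needed for the group law. We then determine where poor fits begin.

### 3.1 EGC of Group Laws

**Definition 3.1 (Induction cost).** A pair $(H,\rho)$, with $H\le G$ and $\rho$ a complex representation of $H$, has cost $(\dim\rho)^2[G:H]$. Let $\iota(G)$ be the least $M$ such that the kernels of all pairs of cost at most $M$ have trivial intersection.

The trivial subgroup shows that $\iota(G)\le Q$.

**Theorem 3.2 (EGC from induced representations).** *Every finite group satisfies $\kappa(B_G)\le C\sqrt{\iota(G)}\,\ell^4$.*

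Appendix B gives the proof. We probe the induced representation with vectors supported on about $\sqrt{[G:H]}$ cosets. By the birthday bound, such probes still distinguish group elements. Each operand then supplies a sparse vector, and equality gates compute their inner product at a cost governed by the support size.

**Theorem 3.3 (Universal bound on induction cost).** *Every finite group satisfies $\iota(G)\le CQ^{3/4}$. Solvable groups satisfy $\iota(G)\le Q^{2/3}$. Supersolvable groups, including nilpotent groups, satisfy $\iota(G)\le Q^{1/2}$.*

Appendix C reduces the problem to a central extension at one prime $p$. One choice of subgroup saves the square root of the $p$-part of the order, and another saves the square root of the remaining part. Only the first assertion uses the classification of finite simple groups.

**Corollary 3.4 (EGC of group laws).** *With a universal constant $C$,*
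$$\kappa(B_G)\le C\ell^4\cdot\begin{cases}Q^{3/8}&\text{for every }G,\\ Q^{1/3}&\text{for solvable }G,\\ Q^{1/4}&\text{for supersolvable }G.\end{cases}$$

For example, an extraspecial $2$-group has no faithful complex representation of dimension below $\sqrt{Q/2}$. Its law nevertheless needs only $\widetilde O(Q^{1/4})$ gates.

### 3.2 The Upper Edge

**Theorem 3.5 (Exact order of the upper edge).** *Fix $\alpha_0,\varepsilon\in(0,1)$. Let $Q$ be sufficiently large and $Q^{11/8}\ell^5\le n\le\alpha_0Q^2$. With probability at least $1-Q^{-2}$,*
$$C^{-1}\frac n{Q\ell}\le K_{\rm high}(\varepsilon)\le C\frac n{Q\ell},$$
*and every minimum-EGC interpolant has held-out error at most $CQ^{11/8}\ell^5/n$.*

Appendix D gives the proof. Minimum-EGC interpolation therefore learns every group law from $\widetilde O(Q^{11/8})$ observations. The construction in [1] gives $\widetilde O(Q^{3/2})$.

## 4 HOW MUCH COMPRESSION WEIGHT DECAY ENFORCES

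In this section $G$ is abelian. Fix $\alpha\in(0,1)$ and $A\ge2$, and assume
$$n=\lfloor\alpha Q^2\rfloor,\qquad Q^{-A}\le\lambda\le(CQ)^{-1},\qquad Q\ge C.\tag{4.1}$$

### 4.1 Compression from Near-Optimality

**Theorem 4.1 (Exact compression at every gap).** *With probability at least $1-Q^{-2}$, the following holds simultaneously for every width $k$, every $\lambda$ in (4.1), and every $\theta$. Put $T=\sqrt Q\,\ell^2+\Delta(\theta)/\lambda$. Then*
$$\kappa(B_\theta)\le C\big(T\ell^3+Q\sqrt{\lambda T}\big).$$
*If $k\ge\sqrt Q$, then also $\mathrm{err}_{\rm out}(B_\theta)\le CT\ell^3/Q$.*

The budget is attained in the original architecture: pad a minimal realization with zero gates if it fits, and otherwise keep $\theta$.

For one hidden layer, Theorem 4.1 of [1] takes $\lambda\asymp Q^{-19/16}\ell^{-3/2}$ and $\Delta\asymp Q^{-7/16}\ell^{-13/2}$. At these values our budget is $O(Q^{25/32})$. For $k\ge\sqrt Q$, the error bound improves from $O(Q^{-1/8})$ to $O(Q^{-1/4})$. For $\lambda\le Q^{-3/2}$, global minimizers have EGC $O(\sqrt Q\,\ell^5)$.

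Appendix E gives the proof. The argument in [1] bounds each coefficient of a neuron by its dual slack. We bound the *total energy* of its large coefficients, which leaves only $O(T\ell)$ exceptional rows, columns and classes. We then approximate exceptional and ordinary classes with different numbers of gates. This keeps the output layer from dominating the count of error patterns.

### 4.2 Sharpness

**Theorem 4.2 (Both terms are necessary).** *With probability at least $1-Q^{-2}$, for every $k\ge Q$, every $\lambda$ in (4.1), and every $\Delta$ with $C\sqrt Q\,\ell^2\le\Delta/\lambda\le Q$, some width-$k$ parameter satisfies*
$$\Delta(\theta)\le\Delta,\qquad\kappa(B_\theta)\ge\frac{\Delta/\lambda+Q\sqrt\Delta}{C\ell^2}.$$

The two terms correspond to two ways of spending the gap. Extra penalty buys arbitrary predictions on the unseen points of a block of side about $\Delta/\lambda$. Extra loss buys arbitrary predictions on a whole block of side about $Q\sqrt\Delta$. Appendix F gives both constructions. In particular, the exponent $25/32$ cannot be lowered.

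## 5 CONCLUSION

Representation dimension does not limit ReLU compression of group laws. Every law needs only $\widetilde O(Q^{3/8})$ gates, while poor fits at fixed density begin at $\Theta(Q/\log Q)$. For abelian groups, the compression enforced by weight decay is determined up to logarithms once $\Delta/\lambda$ exceeds about $\sqrt Q$.

We do not show that $3/8$ is optimal, or that minimizers ever need $\sqrt Q$ gates. Our WD results also leave unchanged the deeper, nonabelian and sparse-sampling cases of [1]. The proof uses a convex full-table problem that is available with one hidden layer.

## A Counting, Sampling, and Equality Gates

These three tools also appear in [1].

**Lemma A.1 (Counting).** *Fix a rectangle in $X$, a real $\gamma$, and a connection pattern with $m$ gates and $P$ free parameters, where $m\le P\le Q^5$. The signs of all $F_c(x)-F_{c'}(x)-\gamma$ on the rectangle take at most $e^{CP\ell}$ joint values.*

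*Proof.* A list of $q$ polynomials of degree at most two in $P$ variables has at most $(Cq)^P$ sign patterns, including zeros [9]. Apply this to the preactivations. Once their signs are fixed, the logits are quadratic in the parameters, so it applies again. □

**Lemma A.2 (Sampling).** *Let $\mathcal E$ be a fixed family of subsets of $X$. With probability at least $1-\delta$, every $E\in\mathcal E$ satisfies*
$$n|E|/Q^2\le2|E\cap S|+8\log(|\mathcal E|/\delta).$$

*Proof.* A hypergeometric variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Take a union bound. □

**Lemma A.3 (Equality gates).** *For $f,g:G\to\mathbb Z$ and $w:G\to\mathbb R$, the table $w(a)\mathbf 1\{f(a)=g(b)\}$ is a linear combination of six gates. So is any table with at most one nonzero entry per row, or at most one per column.*

*Proof.* For integer $z$ and $0\le w<M$,
$$w\mathbf 1\{z=0\}=\sigma(Mz+w)+\sigma(Mz-w)-2\sigma(Mz).$$
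Take $z=f(a)-g(b)$ and split $w$ into positive and negative parts. For the second claim, let $g$ number the columns and let $f(a)$ name the occupied column of row $a$. The case of columns is symmetric. □

## B Sparse Probes of Induced Representations

**Lemma B.1 (Sparse inner products).** *Fix $A>0$. Let $\alpha_t(a),\beta_t(b)\in\mathbb R^d$ be indexed by at most $Q$ values of $t$, with $d$ and all entries at most $(2Q)^A$ in magnitude. Suppose each $a$ and each $b$ has at most $s$ nonzero vectors. Then a combination of $O((s+\ell)d\ell^2)$ gates approximates $\sum_t\langle\alpha_t(a),\beta_t(b)\rangle$ uniformly within $(2Q)^{-A}$.*

*Proof.* We may assume $1\le s\le Q$. Assign the indices independently and uniformly to $\lceil s/\ell\rceil$ buckets. A given operand has at least $8\ell$ supported indices in a given bucket with probability at most $(e/8)^{8\ell}\le(2Q)^{-8}$. Fix an assignment for which this never happens.

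For a bucket and positions $i,j\le8\ell$, let $f(a)$ be the $i$th supported index of $a$ in that bucket, and let $g(b)$ be the $j$th of $b$. Use different dummy values when these do not exist. The desired table is the sum, over these $O((s+\ell)\ell)$ choices, of
$$\mathbf 1\{f(a)=g(b)\}\,\langle\alpha_{f(a)}(a),\beta_{g(b)}(b)\rangle.$$

Round each coordinate of the second vector to a combination of $O(\ell)$ fixed signed powers of two, with digits in $\{0,1\}$. A digit is absorbed into the equality test by giving $g(b)$ its dummy value when the digit is zero. By Lemma A.3, each coordinate and digit costs six gates. □

**Proposition B.2 (A scalar code for the product).** *There are a map $\phi:G\to\mathbb R$ and a combination $\widetilde\phi$ of $C\sqrt{\iota(G)}\,\ell^4$ gates such that*
$$|\phi(c)-\phi(c')|\ge3\quad(c\ne c'),\qquad|\widetilde\phi(a,b)-\phi(ab)|\le1.$$

*Proof.* Choose greedily at most $\log_2Q$ pairs $(H,\rho)$ of cost at most $\iota(G)$ whose kernels intersect trivially. Regard each $\rho$ as real orthogonal, doubling its dimension, and extend it by zero outside $H$.

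*Choosing the probes.* Fix one pair, and put $m=[G:H]$ and $s_0=\lceil\sqrt m\rceil\le m$. For $c\ne c'$, let
$$\gamma=\Pr_{y\in G}\big(y^{-1}c^{-1}c'y\notin\ker\rho\big).$$
The values $\gamma$ sum to at least one over the chosen pairs.

Draw $x_1,\dots,x_{s_0},y_1,\dots,y_{s_0}$ independently and uniformly from $G$. Let $N$ count the $(i,j)$ satisfying
$$x_icy_j\in H,\qquad y_j^{-1}c^{-1}c'y_j\notin\ker\rho.\tag{B.1}$$
Then $\nu:=\mathbb EN=s_0^2\gamma/m\ge\gamma$. Two events sharing exactly one index have joint probability at most $\gamma/m^2$. Events sharing neither index are independent. Hence $\mathbb EN^2\le3\nu+\nu^2$, and
$$\Pr(N>0)\ge\nu/(3+\nu)\ge\gamma/4.$$

For each pair, concatenate $\lceil8\ell\rceil$ independent batches. The probability that no pair has an instance of (B.1) is at most $e^{-2\ell}$. A union bound gives lists that work for all $c\ne c'$.

When (B.1) holds, the matrix $\rho(x_icy_j)-\rho(x_ic'y_j)$ has operator norm at least $2/Q$. Indeed, either its second term is zero, or the two terms differ by a nonidentity orthogonal factor of order at most $Q$. Its dimension is at most $2\sqrt Q$, so some entry has magnitude at least $Q^{-2}$.

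*Combining them.* Define
$$\phi(c)=\sum_{(H,\rho)}\sum_{i,j}u_i^\top\rho(x_icy_j)v_j.$$
Each pair has its own vectors $u_i,v_j$, and all their coordinates are independent and uniform on $[0,1]$.

The difference $\phi(c)-\phi(c')$ is a bilinear form $u^\top Mv$ with an entry $|M_{ef}|\ge Q^{-2}$. Conditioning on all coordinates but one gives
$$\Pr\big(|(Mv)_e|<\eta Q^{-2}\big)\le2\eta,\qquad\Pr\big(|u^\top Mv|<\eta|(Mv)_e|\big)\le2\eta.$$
With $\eta=Q^{-2}/2$, a union bound gives a choice whose values are separated by $Q^{-6}/4$.

*Evaluating the code.* If $t$ ranges over a left transversal of $H$, then
$$\rho(gg')=\sum_t\rho(gt)\rho(t^{-1}g')\qquad(g,g'\in G).$$
This holds because exactly one $t$ has $t^{-1}g'\in H$, and for that $t$ we have $gt\in H$ exactly when $gg'\in H$. One pair therefore contributes $\sum_t\langle\alpha_t(a),\beta_t(b)\rangle$ to $\phi(ab)$, where
$$\alpha_t(a)=\sum_i\rho(x_iat)^\top u_i,\qquad\beta_t(b)=\sum_j\rho(t^{-1}by_j)v_j.$$
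Each probe contributes to one $t$, so both supports have size $O(\sqrt m\,\ell)$. Lemma B.1 uses $O(\dim\rho\,\sqrt m\,\ell^3)$ gates. Sum over the pairs and rescale. □

The case $t=0$ of the next corollary proves Theorem 3.2.

**Corollary B.3 (Storing errors).** *Suppose each error of $B$ can be assigned to its row or column so that none receives more than $t\in\mathbb N_0$ errors. Then $\kappa(B)\le C\sqrt{\iota(G)}\,\ell^4+12t$.*

*Proof.* The table $\phi(B(a,b))-\phi(ab)$ is a sum of $2t$ tables covered by Lemma A.3. Add it to $\widetilde\phi$ and call the result $z$. The logits
$$F_c=2\phi(c)z-\phi(c)^2\sigma(1)=z^2-(z-\phi(c))^2$$
have the unique maximizer $B(a,b)$. □

## C Subgroups of Small Induction Cost

Write $m_p$ for the $p$-part of an integer $m$, and $m_{p'}=m/m_p$. For a finite group $\Gamma$ and $\omega\in H^2(\Gamma,\mathbb C^\times)$, define the *gain*
$$\mathrm g(\Gamma,\omega)=\max\frac{|H|}{(\dim\rho)^2}.$$
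The maximum is over $H\le\Gamma$ and projective representations $\rho$ of $H$ with class $\omega|_H$.

When $\omega$ has $p$-power order, it arises from a central extension $E/Z=\Gamma$ and a faithful character $\zeta$ of a cyclic $p$-group $Z$. The projective representations then correspond to ordinary representations of preimages $\widetilde H\le E$ on which $Z$ acts by $\zeta$.

**Proposition C.1 (Two gains).** *If $\omega$ has $p$-power order, then*
$$\mathrm g(\Gamma,\omega)^2\ge|\Gamma|_p\qquad\text{and}\qquad\mathrm g(\Gamma,\omega)^2\ge|\Gamma|_{p'}.$$
*Hence $\mathrm g\ge|\Gamma|^{1/4}$. For solvable $\Gamma$, one has $\mathrm g\ge|\Gamma|^{1/3}$.*

### C.1 Simple groups

We use the classification, the order formulas in [6], and the multipliers, degrees and subgroups recorded in [8].

**Lemma C.2.** *Let $L$ be nonabelian simple, and let $p$ divide the order of its Schur multiplier. At least one of the following holds.*

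*(a) A nontrivial Sylow subgroup $U$, for a prime other than $p$, satisfies $|U|\ge[L:N_L(U)]_{p'}$.*

*(b) Every $\omega$ of $p$-power order satisfies $\mathrm g(L,\omega)^2\ge|L|_{p'}|\mathrm{Out}\,L|$.*

*Proof.* First let $L$ be of Lie type over $\mathbb F_q$, with $p\nmid q$. Then $p$ divides the order of the center of the simply connected group. Take $U$ maximal unipotent. The Borel index $I=[L:N_L(U)]$ is a polynomial in $q$ with leading term $|U|$. Statement (a) says that $I/|U|\le I_p$. There are four cases.

- **Untwisted, of rank $r$.** Here $p\mid q-1$ and $I=\prod_i(q^{d_i}-1)/(q-1)$, where the $d_i$ are the Weyl degrees. Thus $I/|U|\le(q/(q-1))^r$. At least $r/p$ degrees are divisible by $p$: there are $(r+1)/p$ in type $A_r$, three in $E_6$, and at least $r-1$ in types $B,C,D,E_7$. Each contributes a factor $p$ to $I$, and a factor $4$ if $q=3$. Finally, $(q/(q-1))^p\le p$ for $q>3$, while $(3/2)^2\le4$.

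- **Unitary, of dimension $m$.** Here $p\mid q+1$ and
$$I=\prod_{i=1}^{\lfloor m/2\rfloor}\frac{q^{2i}-1}{q^2-1}\,(q^{2i\pm1}+1),$$
with the plus sign for odd $m$. The $i$th term is divisible by $p$ and is at most twice its leading monomial.

- **Type ${}^2D_r$.** Here $p=2$ and $I=(q^r+1)\prod_{i=2}^{r-1}(q^{2i}-1)/(q-1)$. Each factor is even and at most $3/2$ times its leading monomial.

- **Type ${}^2E_6$.** Here $p=3$ divides $q+1$, and
$$I=(q^5+1)(q^9+1)\,\frac{q^6-1}{q-1}\,\frac{q^8-1}{q-1}\,\frac{q^{12}-1}{q^2-1}.$$
So $I/|U|\le2^5<3^4\le I_3$.

At $p=2$, these cases include $A_5$, $A_6$, $L_3(2)$ and $U_4(2)$, through their isomorphisms with groups in odd characteristic.

For the remaining pairs we prove (b). It is clear for trivial $\omega$. Otherwise it suffices to find a projective representation of class $\omega$ and degree at most $d$, where
$$d^4|\mathrm{Out}\,L|\le|L|\,|L|_p.\tag{C.1}$$
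For $A_m$ with $m\ge7$ and $p=2$, the basic spin degree is at most $2^{(m-2)/2}$, and $2\cdot4^{m-2}\le m!/2$.

All other pairs but two appear below. The number in parentheses is a valid $d$ for every nontrivial class of $p$-power order.

| $p$ | Groups and degrees |
|---|---|
| 2 | $U_6(2)$ (56), $Sp_6(2)$ (8), $\Omega_8^+(2)$ (8), $G_2(4)$ (12), $F_4(2)$ (52), ${}^2E_6(2)$ (2432) |
| 2 | $M_{12}$ (10), $M_{22}$ (56), $J_2$ (6), $HS$ (56), $Ru$ (28), $Suz$ (220), $Fi_{22}$ (352), $Co_1$ (24), $\mathbb B$ (96256) |
| 3 | $A_6$ (3), $A_7$ (6), $U_4(3)$ (36), $\Omega_7(3)$ (27), $G_2(3)$ (27) |
| 3 | $M_{22}$ (21), $J_3$ (18), $McL$ (126), $Suz$ (66), $O'N$ (342), $Fi_{22}$ (351), $Fi_{24}'$ (783) |

Inequality (C.1) holds even without the factor $|L|_p$, except for $(A_7,3)$, $(U_4(3),3)$ and $(M_{22},2)$. For these it reads
$$2\cdot6^4\le2520\cdot9,\qquad8\cdot36^4\le3265920\cdot729,\qquad2\cdot56^4\le443520\cdot128.$$

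The last two groups are $L_3(4)$ and $Sz(8)$, at $p=2$. They contain $3^2{:}Q_8$ and $13{:}4$, respectively. The Sylow $2$-subgroups $Q_8$ and $C_4$ have trivial multiplier, so $\omega$ is trivial on these subgroups. The gains are at least $72$ and $52$. This suffices because $72^2\ge315\cdot12$ and $52^2\ge455\cdot3$. □

### C.2 Proof of Proposition C.1

Let $P$ be a Sylow $p$-subgroup of $E$. An irreducible character of $P$ over $\zeta$ has degree at most $[P:Z]^{1/2}$. Since $p$-groups are monomial, it is induced from a linear character of a subgroup containing $Z$. This proves $\mathrm g^2\ge|\Gamma|_p$.

If $\Gamma$ is solvable, then $\omega$ is trivial on a Hall $p'$-subgroup. Thus $\mathrm g\ge|\Gamma|_{p'}$, and $\mathrm g^3\ge|\Gamma|$.

We prove $\mathrm g^2\ge|\Gamma|_{p'}$ by induction on $|\Gamma|$. If $1\ne N\lhd\Gamma$ and $\widetilde N=Z\times N_0$ with $N_0\lhd E$, inflation from $E/N_0$ gives
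$$\mathrm g(\Gamma,\omega)^2\ge|N|^2\,|\Gamma/N|_{p'}.\tag{C.2}$$
Now take $N$ minimal normal. Inequality (C.2) settles the case of a $p'$-group, by Schur–Zassenhaus. It also settles $N=L^r$ with $L$ nonabelian simple of multiplier order prime to $p$, by taking $N_0=\widetilde N'$. Three cases remain.

*Case 1: $N$ is a $p$-group.* Choose an irreducible representation $\varphi$ of $\widetilde N$ over $\zeta$, with stabilizer $E_\varphi$ of index $t$. The squared degrees over $\zeta$ sum to $|N|$, so $t(\dim\varphi)^2\le|N|$.

By Clifford theory, $\varphi$ extends projectively to $E_\varphi$, with a class $\omega'$ inflated from $E_\varphi/\widetilde N$ [12, Chapter 11]. An invariant irreducible character of a normal Hall subgroup extends [12, Corollary 8.16]. Hence $\omega'$ is trivial on every $p'$-subgroup and has $p$-power order.

Apply induction to $(\omega')^{-1}$, and tensor the resulting representation with the extension of $\varphi$. The factor sets cancel, and $Z$ acts by $\zeta$. The gain is at least
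$$\frac{|N|}{(\dim\varphi)^2}\,[E_\varphi:\widetilde N]_{p'}^{1/2}\ \ge\ t\,[E_\varphi:\widetilde N]_{p'}^{1/2}\ \ge\ |\Gamma|_{p'}^{1/2}.$$

*Case 2: $N=L^r$, and Lemma C.2(a) holds.* By the Frattini argument, $\Gamma_1=N_\Gamma(U^r)$ has index $[L:N_L(U)]^r$. Applying (C.2) to its normal $p'$-subgroup $U^r$ gives
$$\mathrm g(\Gamma,\omega)^2\ge|U|^r|\Gamma_1|_{p'}\ge|\Gamma|_{p'}.$$

*Case 3: $N=L_1\times\dots\times L_r$, and Lemma C.2(b) holds.* Let $\Gamma_0$ be the preimage of the coordinate permutations under $\Gamma\to\mathrm{Aut}(L)\wr\mathrm{Sym}_r$. Then $N\cap\Gamma_0=1$ and $[\Gamma:N\Gamma_0]\le|\mathrm{Out}\,L|^r$.

An element of $E$ that centralizes $L_i$ also centralizes $\widetilde L_i$, because commutation with it is a homomorphism from the perfect group $L_i$ to $Z$. So the groups $\widetilde L_i$ commute with one another. Also, any element of $\widetilde\Gamma_0$ that normalizes $\widetilde L_i$ centralizes it.

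Choose an optimal pair $(\widetilde H_i,\rho_i)$ on one factor in each $\Gamma_0$-orbit, and transport it by $\widetilde\Gamma_0$. The preceding paragraph shows that this is well defined. The representation $\Theta=\bigotimes_i\rho_i$ of the central product satisfies
$$\Theta(\gamma h\gamma^{-1})=P_\gamma\Theta(h)P_\gamma^{-1}\qquad(\gamma\in\widetilde\Gamma_0),$$
where $P_\gamma$ permutes the tensor factors.

Take an optimal pair $(\widetilde H_0,\rho_0)$ for $\Gamma_0$. Then $h\gamma\mapsto\Theta(h)P_\gamma\otimes\rho_0(\gamma)$ is a representation of $\widetilde H_1\cdots\widetilde H_r\widetilde H_0$ on which $Z$ acts by $\zeta$. The gains multiply, so induction gives
$$\mathrm g(\Gamma,\omega)^2\ge\big(|L|_{p'}|\mathrm{Out}\,L|\big)^r|\Gamma_0|_{p'}\ge|\Gamma|_{p'}.\qquad□$$

### C.3 Proof of Theorem 3.3

Every irreducible representation of a supersolvable group is induced from a linear character [12, Chapter 6]. The index of the inducing subgroup is at most $\sqrt Q$. These pairs and their conjugates prove the last assertion.

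For the other assertions, fix $g\ne1$. Pass to the quotient by a normal subgroup that is maximal among those avoiding $g$. Pulling back a pair preserves its cost. We may therefore assume that the conjugates of $g$ generate a minimal normal subgroup $M$. It suffices to find a cheap pair with $M\not\le\ker\rho$, since some conjugate of that pair excludes $g$ from its kernel.

Suppose $M=L_1\times\dots\times L_r$ is nonabelian. By Lev's theorem [13], the simple group $L_1$ has a proper subgroup $L_0$ of index at most $|L_1|^{1/2}$. The subgroup $L_0C_G(L_1)$ does not contain $M$. Its index is at most
$$r\,|\mathrm{Out}\,L_1|\,|L_1|^{1/2}\le C\sqrt Q\,\ell^2,$$
because the classification gives $|\mathrm{Out}\,L_1|=O(\log|L_1|)$. Use its trivial representation.

Suppose instead that $M$ is an elementary abelian $p$-group. Take a nontrivial character $\zeta$ of $M$, with stabilizer $G_\zeta$ of index $t\le|M|$. Apply Proposition C.1 to the central extension $G_\zeta/\ker\zeta$ of $\Gamma=G_\zeta/M$. Put $e=1/4$, or $e=1/3$ in the solvable case. We obtain a pair on which $M$ acts by $\zeta$, with cost at most
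$$t|\Gamma|^{1-e}\le t(Q/t^2)^{1-e}\le Q^{1-e}.\qquad□$$

## D The Upper Edge of the Window

*Proof of Theorem 3.5.* By Lemmas A.1 and A.2, with probability at least $1-Q^{-3}$, every interpolant of EGC at most $m$ has held-out error at most $CmQ\ell/n$. This holds simultaneously for $1\le m\le Q$. It proves the lower bound on $K_{\rm high}$ and, with Corollary 3.4, the claim about minimum-EGC interpolants.

For the upper bound, put $d=n/Q$. With probability at least $1-Q^{-3}$, every column contains at most $2d$ observations. Fix such a sample, and set $N=\lceil8d/\log d\rceil$, so that $N\log N\ge4d$.

Choose $f:G\to\{1,\dots,N\}$ uniformly. For a column $b$, count the values missed by $f$ on its observed rows. This count has mean at least $Ne^{-4d/N}\ge1$. Its indicators are negatively correlated, so its variance is at most its mean. It is therefore positive with probability at least $1/2$. Let $g(b)$ be the least missed value, or zero if there is none.

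The table $\mathbf 1\{f(a)=g(b)\}$ vanishes on $S$. If $(a,b)\notin S$, then $f(a)$ is independent of $g(b)$, so this entry equals one with probability at least $1/(2N)$. Hence some $\lceil2N\log(2/(1-\varepsilon))\rceil$ such tables cover a fraction at least $(1+\varepsilon)/2$ of $X\setminus S$.

Add a large multiple of their sum to one logit of a network realizing $B_G$. The result interpolates, and it errs on all but at most $Q$ covered points. It uses at most $\kappa(B_G)+CN\le Cn/(Q\ell)$ gates. □

## E Exact Compression under Weight Decay

We prove Theorem 4.1, writing $G$ additively and $y=a+b$ for the label of $x=(a,b)$. Here $\iota(G)=1$.

If $k<\sqrt Q$, then $\kappa(B_\theta)\le k+1$. If $T>Q$, Corollary B.3 gives $\kappa(B_\theta)\le CQ$, and the error bound is trivial. We therefore assume $k\ge\sqrt Q$ and $T\le Q$.

### E.1 The full-table dual

This subsection follows [1, Appendix I.3]. An *atom* is a table $wh$ with $\|w\|_2\le1$ and $\|(u,v,\beta)\|_2\le1$. Let $\Omega(F)$ be the least mass $\sum_jt_j$ of a decomposition $F=\sum_jt_jw_jh_j$ with $t_j\ge0$. The atoms form a compact symmetric spanning set, so $\Omega$ is a norm and the minimum is attained.

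By homogeneity, the gates of $\theta$ give a decomposition of mass at most $\|\theta\|^2/2$. Conversely, $k$ atoms of total mass $M$ have a width-$k$ realization with $\|\theta\|^2/2\le M$.

The table $Z_c(a,b)=\mathbf 1\{c=a+b\}$ satisfies $\Omega(Z)\le CQ$. To see this, write it as the average of $\mathrm{Re}[\chi(a)\chi(b)\overline{\chi(c)}]$ over characters. Expand into real products and use
$$4rs=(r+s)^2-(r-s)^2,\qquad z^2=2\int_0^2[\sigma(z-t)+\sigma(-z-t)]\,dt\quad(|z|\le2).$$
Each resulting gate has incoming and outgoing norm $O(\sqrt Q)$.

Minimize the convex function $\mathcal L_X+\lambda\Omega$. Averaging over translations gives a minimizer $\overline F_c(x)=f(c-y)$. Put $\pi=\mathrm{softmax}(f)$, $\pi^y_c=\pi_{c-y}$, and
$$Y(x)=(e_y-\pi^y)/(\lambda Q^2).$$
Optimality says that $\sum_x\langle Y(x),F(x)\rangle\le\Omega(F)$ for all $F$, with equality at $\overline F$. The optimal value is therefore the entropy $\mathrm{Ent}(\pi)$. Taking $F=Z$, and comparing objective values with $(A+1)\ell Z$, gives
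$$1-\pi_0\le C\lambda Q\le\tfrac1{10},\qquad\lambda\Omega(\overline F)\le\mathrm{Ent}(\pi)\le C\lambda Q\ell.\tag{E.1}$$

Define the fiber sums $s_y(h)=\sum_{a+b=y}h(a,b)$, and put
$$\psi(h)=\sum_xh(x)Y(x)=\mathsf D\,s(h).$$
The circulant matrix $\mathsf D$ annihilates constant vectors. By (E.1), its absolute row and column sums are at most $C_0/Q$. Dual feasibility gives $\|\psi(h)\|_2\le\|(u,v,\beta)\|_2$.

Write $h^0=h-\sigma(\beta)$. Then $|h^0(a,b)|\le|u_a|+|v_b|$, so every atom satisfies
$$\sum_{a+b=y}h^0(a,b)^2\le2,\qquad\|s(h^0)\|_\infty\le\sqrt{2Q},\qquad\|\psi(h)\|_\infty\le C/\sqrt Q.\tag{E.2}$$

### E.2 Dual slack controls all large coefficients

**Lemma E.1.** *Let an atom have slack $\delta=1-\langle w,\psi(h)\rangle$. Then*
$$(u,v,w)=(u^\flat,v^\flat,w^\flat)+(u^\sharp,v^\sharp,w^\sharp),$$
*where the first vector has entries at most $C/\sqrt Q$ in magnitude and the second has squared norm at most $6\delta$.*

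*Proof.* Take $w^\flat=\psi(h)$. Both $w$ and $\psi(h)$ lie in the unit ball, so $\|w^\sharp\|^2\le2\delta$.

Let $(u^\sharp,v^\sharp)$ consist of the entries of $(u,v)$ larger than $4C_0/\sqrt Q$ in magnitude, and let $e$ be its squared norm. Its $\ell_1$ norm is at most $e\sqrt Q/(4C_0)$. Deleting these entries changes each fiber sum by at most that amount. It therefore changes $\psi(h)$ by at most $e/4$ in Euclidean norm. Dual feasibility for the remaining gate gives
$$1-\delta\le\sqrt{1-e}+e/4\le1-e/4.$$
Thus $e\le4\delta$. □

**Lemma E.2 (Finite-width comparator).** *For $k\ge\sqrt Q$, some width-$k$ network with zero output bias satisfies*
$$J\le\mathrm{Ent}(\pi)+C\lambda Q\ell^2/k.$$
*Its logits sum to zero at each input and have magnitude at most $C_1\ell$.*

*Proof.* The atoms in a minimal decomposition of $\overline F$ have zero slack. Thus $w=\psi(h)$, whose coordinates sum to zero, and all entries of $u,v,w$ are $O(Q^{-1/2})$. Moreover $|\beta|\le\|u\|_\infty+\|v\|_\infty$, since otherwise $h$ would have constant fiber sums. Hence $\|wh\|_\infty\le C/Q$.

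Sample $k$ atoms in proportion to their masses, and give each the mass $\Omega(\overline F)/k$. Every logit is an unbiased average of $k$ independent terms bounded by $C_1\ell$. By Hoeffding's lemma and Jensen's inequality, the expected loss at any input is at most
$$-\log\pi_0+\log\big(1+(1-\pi_0)(e^{C\ell^2/k}-1)\big).$$
Average over $S$, use (E.1), and choose an outcome no worse than the mean. □

### E.3 Transfer to the sample

Let $n_y$ count the observations with label $y$, and put
$$\widehat s_y(h)=\frac Q{n_y}\sum_{(a,b)\in S,\ a+b=y}h(a,b).$$

**Lemma E.3.** *With probability at least $1-Q^{-3}$, all labels and atoms satisfy*
$$|n_y-n/Q|\le C\sqrt{Q\ell},\qquad\|\widehat s(h)-s(h)\|_2\le C\sqrt{Q\ell}.$$

This is the fixed-density case of [1, Lemma G.5]. We give a shorter proof.

*Proof.* The first bound is hypergeometric concentration. For the second, first include points independently with probability $\alpha'=n/Q^2$, and put $\xi_x=\mathbf 1_S(x)-\alpha'$. For a unit vector $z$, let
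$$\Psi_z=\sup_h\sum_x\xi_xz_yh^0(x).$$
Since $\sum_xz_y^2=Q$, symmetrization and contraction give $\mathbb E\Psi_z\le C\sqrt Q$.

By (E.2), $\Psi_z$ is convex and $\sqrt2$-Lipschitz in the inclusion indicators. The convex concentration inequality [4, Theorem 6.10] gives
$$\Pr(\Psi_z>\mathbb E\Psi_z+4\sqrt Q)\le e^{-4Q}.$$
Take a union bound over a $1/2$-net of at most $5^Q$ vectors $z$. Then condition on $|S|=n$, an event of probability at least $1/(Q^2+1)$. Except with exponentially small probability,
$$\|s(\mathbf 1_Sh^0)-\alpha's(h^0)\|_2\le C\sqrt Q\qquad\text{for every }h.$$
Finally,
$$\widehat s_y(h)-s_y(h)=\frac Q{n_y}\big[s_y(\mathbf 1_Sh^0)-\alpha's_y(h^0)\big]+\Big(\frac{\alpha'Q}{n_y}-1\Big)s_y(h^0).$$
The last term is $O(\sqrt\ell)$ in each coordinate. □

On this event, write $F_\theta=b_2+\sum_jt_jw_jh_j$, with slacks $\delta_j$. Lemma E.2 gives $M:=\sum_jt_j\le J(\theta)/\lambda\le CQ\ell$. Set
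$$\tau=C\sqrt{\ell/Q},\qquad n_*=\min_yn_y,\qquad\varrho=Qn_*/n\in[1-\tau,1],$$
and define the probability vectors $q^y=e_y-(n_*/n_y)(e_y-\pi^y)$. The cross-entropy at $x$ equals
$$\mathrm{Ent}(q^y)+\mathrm{KL}\big(q^y\,\|\,\mathrm{softmax}F_\theta(x)\big)-\langle e_y-q^y,F_\theta(x)\rangle.$$

Average this identity over $S$. By concavity, the first term averages to at least $\varrho\,\mathrm{Ent}(\pi)$. In the inner product, the output bias contributes zero, and an atom contributes
$$\varrho\lambda\langle w_j,\mathsf D\widehat s(h_j)\rangle\le\varrho\lambda(1-\delta_j+\tau).$$
Add the penalty, which is at least $\lambda M$, and write $\overline{\mathrm{KL}}$ for the mean divergence. Then
$$J(\theta)\ge\mathrm{Ent}(\pi)-C\lambda\sqrt Q\,\ell^{3/2}+\overline{\mathrm{KL}}+\frac\lambda2\sum_jt_j\delta_j.\tag{E.3}$$
Comparison with Lemma E.2 yields
$$\sum_jt_j\delta_j\le CT,\qquad\overline{\mathrm{KL}}\le C\lambda T.\tag{E.4}$$

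Let $\mathrm{mar}_F(x)=F_y(x)-\max_{c\ne y}F_c(x)$. A margin of at most $1/2$ gives the true label probability below $2/3$, whereas $q^y_y\ge9/10$. Pinsker's inequality and (E.4) imply
$$|\{x\in S:\mathrm{mar}_{F_\theta}(x)\le1/2\}|\le C\lambda TQ^2.\tag{E.5}$$

### E.4 Approximation with two gate budgets

Fix a small constant $\eta>0$. Call a row $a$ *heavy* if $\sum_jt_j(u^\sharp_{j,a})^2>\eta/\ell$. Define heavy columns and classes in the same way, and call the others *light*. By Lemma E.1 and (E.4), at most $CT\ell$ indices are heavy.

Every light row satisfies $\sum_jt_ju_{j,a}^2\le C\ell$, and likewise for light columns. Up to a constant vector, $F_\theta=\sum_jt_jw_jh_j^0$. We approximate this sum on the rectangle of light rows and columns.

*Light classes.* Replace $u_j,v_j,w_j$ by their flat parts, keeping $\beta_j$. By Cauchy–Schwarz, a light logit changes by at most
$$\sum_jt_j\Big[|w^\sharp_{j,c}|\big(|u_{j,a}|+|v_{j,b}|\big)+|w^\flat_{j,c}|\big(|u^\sharp_{j,a}|+|v^\sharp_{j,b}|\big)\Big]\le C\sqrt\eta\le\tfrac1{16}.$$
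Sample the flattened terms with probabilities $t_j/M$. Each unbiased estimate is bounded by $CM/Q\le C\ell$. By Hoeffding's inequality, some average of $K_0=\lceil C\ell^3\rceil$ samples adds error at most $1/16$ at every entry.

*Heavy classes.* Put $r_j=\delta_j+1/Q$ and $\Sigma=\sum_jt_jr_j\le CT$. Sample $j$ with probability $t_jr_j/\Sigma$, and use the unbiased estimate $\Sigma w_{j,c}h_j^0/r_j$. All entries of $u_j,v_j,w_j$ are $O(\sqrt{r_j})$. The estimate is therefore bounded by $CT$, and its second moment is at most
$$C\Sigma\sum_jt_j(u_{j,a}^2+v_{j,b}^2)\le CT\ell.$$
By Bernstein's inequality, some average of $K=\lceil CT\ell^2\rceil$ samples has error at most $1/8$ at every entry.

We obtain a network $F'$ within $1/8$ of $F_\theta$ on the light rectangle. It has an output bias, $K_0$ unrestricted gates, and $K$ gates connected only to heavy classes. Enlarging the constant in $K$, we may assume there are at most $K/\ell$ heavy classes.

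### E.5 Counting errors and exact recovery

Fix an integer $K\in[\sqrt Q\,\ell^4,Q^2]$, a set of at most $K/\ell$ classes, and a nonempty rectangle $R\times R'$. Put $v=|R|+|R'|$. On this rectangle, a network of the form just constructed has at most
$$(v+1)(K+K_0)+K^2/\ell+Q(K_0+1)\le C(vK+K^2/\ell)$$
parameters. By Lemma A.1, the set $\{\mathrm{mar}_{F'}\le1/4\}$ has at most $\exp(C(vK\ell+K^2))$ possible values there.

Apply Lemma A.2, dividing a failure probability of $Q^{-3}$ among the at most $8^QQ^2$ choices made above. The additional $O(Q)$ term is absorbed by $K^2$. The resulting event does not depend on $\theta$, $k$ or $\lambda$.

On the light rectangle,
$$\{B_\theta\ne B_G\}\subseteq\{\mathrm{mar}_{F'}\le1/4\}\subseteq\{\mathrm{mar}_{F_\theta}\le1/2\}.$$
By (E.5), every light subrectangle thus contains at most
$$C\big(vK\ell+K^2+\lambda TQ^2\big)\tag{E.6}$$
errors of $B_\theta$.

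View these errors as edges of a bipartite graph. A subgraph with $v$ vertices and minimum degree $d$ has at least $dv/2$ edges, and $v\ge d$. Hence (E.6) forces
$$d\le C\big(K\ell+Q\sqrt{\lambda T}\big).$$
Repeatedly delete a vertex of minimum degree, assigning its remaining edges to it. Assign errors in heavy rows to their columns, and the remaining errors in heavy columns to their rows. Each row and column receives at most $C(T\ell^3+Q\sqrt{\lambda T})$ errors. Corollary B.3 proves the EGC bound.

For the error bound, we may assume $K\le Q$, since otherwise it is trivial. Apply (E.6) to the whole light rectangle, and add the at most $CTQ\ell$ inputs outside it. Since $\lambda Q\le1$, the total is at most $CTQ\ell^3$. □

## F Near-Optimal Networks That Resist Compression

*Proof of Theorem 4.2.* Fix two classes $c_0,c_1$. For each $s\in[\sqrt Q,Q/3]$, choose before sampling an $s\times s$ block $R\times R'$ containing neither label. This is possible because a given $R$ excludes at most $2s$ columns. With probability at least $1-Q^{-3}$, each block has at least $(1-\alpha)s^2/2$ unseen points. Work on this event and that of Lemma E.3.

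Suppose a family of prediction maps realizes every assignment of $c_0,c_1$ to the unseen points of a block. For an $m$-gate realization, the assignment is determined by the signs of $F_{c_0}-F_{c_1}$. On the block, this difference has $m(2s+2)$ parameters. Lemma A.1 therefore shows that some member of the family has
$$\kappa\ge s/(C\ell).\tag{F.1}$$

We construct two such families. Start with the comparator of Lemma E.2 at width $\lfloor Q/2\rfloor$. Applying (E.3) to a width-$k$ minimizer shows that this comparator has gap at most $C\lambda\sqrt Q\,\ell^2\le\Delta/2$. Let $\eta$ be a sufficiently small constant.

*Spending the gap on the penalty.* Let $s$ be the largest odd integer at most $\eta\Delta/(\lambda\ell)$. Given a sign matrix $N$ on the block, draw uniform signs $\xi_a$ and put $\zeta_b=\mathrm{sign}\sum_aN_{ab}\xi_a$. Symmetry and Khintchine's inequality give
$$\mathbb E[\xi_a\zeta_b]=\gamma N_{ab},\qquad\gamma\ge1/\sqrt{2s}.$$
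By Hoeffding's inequality, some average $\widetilde N$ of $Cs\ell$ copies of $\xi\zeta^\top/\gamma$ is within $1/2$ of $N$ at every entry.

Extend the signs by zero outside $R$ and $R'$. The identity
$$\xi_a\zeta_b=\tfrac12\big(|\xi_a+\zeta_b|-|\xi_a-\zeta_b|\big)$$
represents $\widetilde N$ with $Cs\ell$ gates and mass at most $Cs$. It vanishes off the block.

Given an assignment, let $N^{(i)}$ equal $+1$ on unseen points assigned to $c_i$, and $-1$ elsewhere on the block. Add $5C_1\ell\widetilde N^{(i)}$ to logit $c_i$ for $i=0,1$. This realizes the assignment. On observed points it only lowers incorrect logits, so the loss does not increase. The penalty increases by at most $C\lambda s\ell\le\Delta/2$, and at most $Q/2$ gates are added. By (F.1), some resulting map has
$$\kappa\ge\Delta/(C\lambda\ell^2).$$

*Spending the gap on the loss.* We may now assume $Q\sqrt\Delta>\Delta/\lambda$, so that $\Delta\ge\ell^4/Q$. Put $s=\lfloor\eta Q\sqrt{\Delta/\ell}\rfloor$.

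Set the comparator's output rows $c_0,c_1$ to zero. Its logits originally summed to zero, so each softmax denominator was at least $Q$. The loss increases by at most $2/Q$ at inputs with other labels, and by at most $C\ell$ on the two affected fibers. The mean increase is at most $C\ell/Q$.

Next add $2C_1\ell\,\sigma(\mathbf 1_R(a)+\mathbf 1_{R'}(b)-1)$ to both logits. They now tie for the maximum throughout the block. The total increase in $J$ is at most
$$C\big(\ell/Q+\ell s^2/Q^2+\lambda\ell\sqrt s\big)\le\Delta/4.$$

By Lemma A.3, any sign table on the block uses at most $6s$ gates, and these fit within width $k$. Adding a sufficiently small multiple of that table to logit $c_0$ breaks the ties as desired, at objective cost at most $\Delta/4$. By (F.1), some resulting map has
$$\kappa\ge Q\sqrt\Delta/(C\ell^{3/2}).$$
The larger of the two lower bounds proves the theorem. □
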